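\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,dsfont}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\Ep}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\df}{\mathrm{d}}
\newcommand{\uu}{\mathfrak{u}}
\newcommand{\rulex}{\hfill\rule{1mm}{3mm}}

\begin{document}

\begin{center}
{\bf\Large The Cost of Combining All Sums of Top Order Statistics in the Gaussian Multiplier Bootstrap}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract} ~ A high-dimensional mean is often tested by summing the $l$ largest absolute or squared coordinates, with $l\le k$ chosen to minimize the bootstrap p-value. We determine what this search costs and what it can miss. Under any centered Gaussian reference law, in any dimension, the smallest of the $k$ p-values falls below $u$ with probability at most $Cu\ln(\ee/u)\ln(\ee k)$, in place of the Bonferroni bound $ku$. Conversely, if the smallest p-value of the absolute sums equals $u$, then no symmetric quasi-convex function of the top $k$ order statistics has a p-value below $(u/2)^{C\ln(\ee k)}$. Both bounds are sharp up to the universal constant $C$. They apply to the Gaussian multiplier bootstrap for every data set, and the first persists when the number of bootstrap samples is only polylogarithmic in $k$.

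\section{Introduction}

When a few of many correlated hypotheses may be false, a common global test adds up the $l$ most extreme statistics. The number of signals is rarely known, so one computes a p-value for each $l$, keeps the smallest, and calibrates it by resampling \cite{Hoh,Yu}. The calibration gives no advance guarantee on how much significance the search uses up. Nor is it clear whether another function of the top order statistics could have done much better than all the sums. We answer both questions for Gaussian reference laws with arbitrary covariance.

Let $\bs X_1,\ldots,\bs X_n\in\RR^p$ be the data, not all equal, with sample mean $\overline{\bs X}$. Put
$$
\bs T=\frac1{\sqrt n}\sum_{i=1}^n\bs X_i,\qquad \bs G=\frac1{\sqrt n}\sum_{i=1}^ne_i(\bs X_i-\overline{\bs X}),
$$
where the multipliers $e_i$ are independent $N(0,1)$ variables. For $\bs x\in\RR^p$, let $x_{[1]}\ge\cdots\ge x_{[p]}$ be the ordered values of $|x_1|,\ldots,|x_p|$, and set
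$$
S_l(\bs x)=\sum_{i=1}^l\varphi(x_{[i]}).
$$
Throughout, $\varphi:[0,\infty)\to[0,\infty)$ is convex and strictly increasing with $\varphi(0)=0$. Examples are $x$, $x^2$, $\ee^x-1$, and Fisher's transform $-\ln\Pr(|e_1|>x)$, which gives the rank truncated product of two-sided p-values. With $F_l$ the distribution function of $S_l(\bs G)$ given the data, the combined statistic is
$$
T_F=\min_{1\le l\le k}\big\{1-F_l(S_l(\bs T))\big\},\qquad 1\le k\le p.
$$

Ding, Li, Shi, Sun, and Zhang \cite{Ding} proposed this combination together with a one-layer bootstrap for it, and bounded the bootstrap error for $T_F$ and for a general function $T_\psi=\psi(T_{[1]},\ldots,T_{[k]})$. Their work belongs to the approximation theory begun in \cite{GAR}; see \cite{CCKK,SongFeng} for recent advances. That theory measures the accuracy of the Gaussian reference law, and does not locate the minimum p-value under that law. Zhou, Zhang, Zhou, and Liu \cite{Zhou} analyzed a related combination of a fixed number of truncated norms. For a growing number of statistics, the closest results assume independence. Fan \cite{FanJ} applied the theorem of Darling and Erd\H{o}s \cite{DE} to unsorted partial sums of squares. Moscovich, Nadler, and Spiegelman \cite{MNS} showed that the smallest p-value among the order statistics of $k$ independent uniform variables is of order $1/(\ln k\ln\ln k)$. Kock and Preinerstorfer \cite{KP} compared and combined tests based on $\ell_q$-norms. For arbitrary covariance, we know of no earlier bound on the lower tail of $T_F$ of smaller order than $\min\{1,ku\}$.

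We show that the worst-case order of this tail is $u\ln(\ee/u)\ln(\ee k)$, the same as for the standardized partial sums of a random walk (Theorems \ref{thm:upper} and \ref{thm:lower}). We then show that, on the scale of normal scores, the best of all the statistics $T_\psi$ in \cite{Ding} improves on the best sum by a factor of order at most $\sqrt{\ln(\ee k)}$, and that this factor is attained (Theorem \ref{thm:psi} and Proposition \ref{prop:example}). Theorem \ref{thm:boot} treats the one-layer bootstrap with finitely many samples. None of the bounds involves $p$.

Some notation is needed. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. The variables $Z,Z_0,Z_1,\ldots$ are independent standard normal. The relation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$, which in particular does not depend on $\varphi$, and $a\asymp b$ means $a\lesssim b\lesssim a$. We use $a\vee b$, $a\wedge b$ and $a_+$ for the maximum, the minimum and the positive part. A set $K\subset\RR^p$ is symmetric if $K=-K$.

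\section{Convex functions of a Gaussian vector}

From now on, $\bs Y$ is a centered Gaussian vector in $\RR^p$ with a nonzero, possibly singular, covariance matrix. We abbreviate $S_l=S_l(\bs Y)$, with $S_0=0$, let $F_l$ be its distribution function, and define
$$
\uu(\bs x)=\min_{1\le l\le k}\big\{1-F_l(S_l(\bs x))\big\}.
$$
Taking $\bs Y=\bs G$ conditionally on the data gives $T_F=\uu(\bs T)$.

Each $S_l(\cdot)$ is even and convex, since it is a maximum of sums of such functions. Put $\xi_j=\varphi(|Y_j|)$, $\xi_{(l)}=\varphi(Y_{[l]})$, and, for $t\ge0$,
$$
N(t)=\sum_{j=1}^p\mathds 1\{\xi_j>t\},\qquad L(t)=\sum_{j=1}^p(\xi_j-t)_+=\int_t^\infty N(s)\,\df s.
$$
We use the elementary duality (see \cite{OT})
\begin{equation}\label{eq:dual}
L(t)=\max_{0\le l\le p}(S_l-lt),\qquad S_l=\min_{t\ge0}\{lt+L(t)\},
\end{equation}
in which, for $l\ge1$, the minimum is attained at $t=\xi_{(l)}$.

The proofs rest on two known inequalities. Royen's Gaussian correlation inequality \cite{Royen} states that
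\begin{equation}\label{eq:gci}
\Pr(\bs Y\in K\cap K')\ge\Pr(\bs Y\in K)\,\Pr(\bs Y\in K')
\end{equation}
for closed symmetric convex sets $K,K'$. Ehrhard's inequality \cite{Ehrhard} states that, for closed convex sets $K,K'$ with probabilities in $(0,1)$ and for $\lambda\in[0,1]$,
$$
\Phi^{-1}\big(\Pr(\bs Y\in\lambda K+(1-\lambda)K')\big)\ge\lambda\Phi^{-1}\big(\Pr(\bs Y\in K)\big)+(1-\lambda)\Phi^{-1}\big(\Pr(\bs Y\in K')\big).
$$
The next lemma is a standard consequence of the latter. Its use for lower deviations of convex functions follows Paouris and Valettas \cite{PV}.

\begin{lemma}\label{lem:quantile}
The function $F_l$ is continuous and strictly increasing on $[0,\infty)$, and $q_l=F_l^{-1}\circ\Phi$ is convex. For $z\ge1$, let $\Delta_l=q_l(z)-q_l(0)$. Then
\begin{equation}\label{eq:chord}
q_l(x)\le q_l(0)+\frac xz\Delta_l\ \text{ for }x\in[0,z],\qquad q_l(x)\ge q_l(0)+\frac xz\Delta_l\ \text{ for }x\notin(0,z).
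\end{equation}
\end{lemma}

We call $\Delta_l$ the spread of $S_l$ at level $z$. We also need exceptional events that remain exceptional after conditioning on a rejection, however rare the rejection is.

\begin{definition}
An event is \emph{exterior} if it equals $\{\bs Y\notin K\}$ for a closed symmetric convex set $K$, possibly empty. An event $\mathcal N$ is \emph{$\epsilon$-negligible} if $\Pr(\mathcal N\cap\mathcal A)\le\epsilon\Pr(\mathcal A)$ for every exterior event $\mathcal A$. In particular, $\Pr(\mathcal N)\le\epsilon$.
\end{definition}

Let $\mathscr C$ be the class of random variables $\int\mathds 1\{\bs Y\in K_s\}\,\mu(\df s)$, where $\mu$ is a $\sigma$-finite measure and $(K_s)$ is a jointly measurable family of closed symmetric convex sets.

\begin{lemma}\label{lem:cone}
(i) The class $\mathscr C$ is closed under products, positive multiples and countable sums. It contains $(b-S_l)_+$ for $b\ge0$, and $\exp\{-\sum_jh(|Y_j|)\}$ for continuous nondecreasing $h$.

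(ii) If $\Psi,\Psi'\in\mathscr C$ and $\mathcal A$ is exterior, then $\Ep[\Psi\Psi']\ge\Ep\Psi\,\Ep\Psi'$ and $\Ep[\Psi\mathds 1_{\mathcal A}]\le\Pr(\mathcal A)\Ep\Psi$. Consequently, $\{\Psi\ge a\}$ is $(\Ep\Psi/a)$-negligible for $a>0$.
\end{lemma}

\section{Theoretical preparations}

Three results prepare the main theorems. The first says that the sums $S_l$, after deterministic centering, are nearly increasing in $l$. The second limits the growth of their spreads. The third is a lower bound for the upper tail of their weighted combinations.

\subsection{Approximate monotonicity}

\begin{proposition}[Approximate monotonicity]\label{prop:mono}
There is a universal constant $C_0$ with the following property. For $z\ge1$ and $1\le M\le p$, there are numbers $f_1,\ldots,f_M$ satisfying
\begin{equation}\label{eq:fbounds}
f_l\le q_l(z)+C_0\Delta_M\quad(1\le l\le M),\qquad f_M\ge q_M(z)-C_0\Delta_M,
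\end{equation}
and $1/2$-negligible events $\mathcal N_1,\ldots,\mathcal N_M$ such that, for each $m\le M$, on $\{S_M\le q_M(z)\}\setminus\mathcal N_m$,
\begin{equation}\label{eq:mono}
S_m-f_m\ge S_l-f_l-\frac{\Delta_M}{4z^2}\qquad\text{for all }1\le l\le m.
\end{equation}
\end{proposition}

The idea that positive dependence can replace independence in a maximal inequality is due to Newman and Wright \cite{NW}. Inequality \eqref{eq:gci} has recently been used in testing to bound errors under arbitrary covariance \cite{JKW,Ramdas}. It does not apply directly here, because the increments $S_m-S_l$ are not convex. We apply it to the increments of $L$ and return to $S_l$ through \eqref{eq:dual}. Means and variances may be dominated by rare events, so the centering is a conditional mean and time is measured by Laplace transforms.

\subsection{Comparison of spreads}

The following bound is what removes the dimension from our results.

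\begin{proposition}[Comparison of spreads]\label{prop:spread}
For $z\ge1$ and $1\le l\le m\le p$, we have $\Delta_m\le10m^2\Delta_l$.
\end{proposition}

\subsection{Upper tails of weighted sums}

\begin{proposition}[Weighted sums]\label{prop:weighted}
There is a universal constant $C$ such that, for $y\ge1/2$ and $b_1,\ldots,b_k\ge0$ not all zero,
$$
\Pr\Big(\sum_{l=1}^kb_lS_l>\sum_{l=1}^kb_lq_l(y)\Big)\ge\exp\{-Cy^2\ln(\ee k)\}.
$$
\end{proposition}

Applying \eqref{eq:gci} to one summand at a time would give only $\bar\Phi(y)^k$.

\section{Tail probabilities for $T_F$}

Our first theorem bounds the cost of the search over $l$.

\begin{theorem}[Upper bound]\label{thm:upper}
For every covariance matrix, $1\le k\le p$ and $u\in(0,1)$,
$$
\Pr\big(\uu(\bs Y)\le u\big)\lesssim u\ln(\ee/u)\ln(\ee k).
$$
\end{theorem}

The bound also covers the minimum over any subset of $\{1,\ldots,k\}$, which is the form used in \cite{Ding}. The next theorem shows that its order cannot be improved. The additional condition on $\varphi$ holds for $x$, $x^2$ and Fisher's transform.

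\begin{theorem}[Lower bounds]\label{thm:lower}
Assume that $s\mapsto\varphi(\sqrt s)$ is concave. Let $k\ge1$ and $u\in(0,1)$.

\noindent(i) If $\ln(\ee/u)\le\sqrt k$, there are $p\ge k$ and a covariance matrix for which
$$\Pr(\uu(\bs Y)\le u)\gtrsim1\wedge\{u\ln(\ee/u)\ln(\ee k)\}.$$
(ii) There are $p\ge k$ and a correlation matrix, not depending on $u$, for which
$$\Pr(\uu(\bs Y)\le u)\gtrsim1\wedge\{u\ln(\ee k)\}.$$
\end{theorem}

\begin{corollary}\label{cor:cost}
(i) For every data set, the bootstrap p-value of $T_F$ satisfies
$$
T_F\le\Pr\big(\uu(\bs G)\le T_F\mid\bs X_1,\ldots,\bs X_n\big)\lesssim T_F\ln(\ee/T_F)\ln(\ee k).
$$
(ii) For $\alpha\in(0,1)$, the $\alpha$th quantile $u_\alpha$ of $\uu(\bs Y)$ satisfies
$$u_\alpha\gtrsim\frac{\alpha}{\ln(\ee k)\,\ln\{\ee\ln(\ee k)/\alpha\}}.$$
(iii) For $k\ge16$ and $x\ge0$,
$$
\Pr\Big(\max_{l\le k}\Phi^{-1}(F_l(S_l))>\sqrt{2\ln\ln k+\ln\ln\ln k+x}\Big)\lesssim\sqrt{1+x}\;\ee^{-x/2}.
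$$
\end{corollary}

\begin{remark}
By (i), as $k\to\infty$, the combined test is consistent whenever some $l\le k$, possibly random, has a p-value of order $o_{\Pr}(1/(\ln k\ln\ln k))$. One may take $k=p$, which removes the tuning parameter. The centering in (iii) is that of the Darling--Erd\H{o}s theorem \cite{DE}. By Theorem \ref{thm:lower}(i), for fixed $x$ and large $k$ some covariance makes the probability in (iii) at least a constant multiple of $\ee^{-x/2}$.
\end{remark}

\begin{remark}
Summation matters. Let the $Y_j$ be independent with standard deviations $\epsilon^j$. As $\epsilon\to0$, the p-values of the individual order statistics $Y_{[1]},\ldots,Y_{[k]}$ become independent. Their minimum then falls below $u$ with probability tending to $1-(1-u)^k$.
\end{remark}

\section{Comparison of $T_F$ with $T_\psi$}

In this section $\varphi(x)=x$. We consider all $\psi:\RR^k\to\RR$ satisfying the following conditions, which are (KS4)--(KS6) of \cite{Ding}.

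\medskip
\noindent(P1) {\it On $[0,\infty)^k$, $\psi$ is nondecreasing in each argument.}

\noindent(P2) {\it Sorting nonnegative arguments into decreasing order does not decrease $\psi$.}

\noindent(P3) {\it The sublevel sets of $\psi$ are closed and convex.}
\medskip

\noindent Every norm invariant under permutations and sign changes is included. The p-value of $\psi$ at $\bs x\in\RR^p$ is
$$
P_\psi(\bs x)=\Pr\big(\psi(Y_{[1]},\ldots,Y_{[k]})\ge\psi(x_{[1]},\ldots,x_{[k]})\big).
$$
Ky Fan's dominance theorem \cite{FanK} says that the sums $S_l$ control the values of all such norms. The next theorem is a counterpart for p-values.

\begin{theorem}[Comparison with every $\psi$]\label{thm:psi}
There is a universal constant $C$ such that, for every covariance matrix, every $\bs x\in\RR^p$ and every $\psi$ satisfying (P1)--(P3),
$$
P_\psi(\bs x)\ge\{\uu(\bs x)/2\}^{C\ln(\ee k)}.
$$
\end{theorem}

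Thus, if every sum has a normal score at most $z\ge1$, then every $T_\psi$ has a normal score $\lesssim z\sqrt{\ln(\ee k)}$. This remains true when $\psi$ is chosen after seeing the data. The following example shows that the exponent has the right order. It also shows that Theorem \ref{thm:upper} fails when the sums are replaced by unrelated members of the class.

\begin{proposition}[Sharpness]\label{prop:example}
There is a universal $c>0$, and for each $k\ge8$ a covariance matrix with $p=k$, such that the following hold.

\noindent(i) For some $\psi$ satisfying (P1)--(P3), there are points $\bs x$ with arbitrarily small $\uu(\bs x)$ and $P_\psi(\bs x)\le\{\uu(\bs x)/2\}^{c\ln(\ee k)}$.

\noindent(ii) For some family of at most $k$ functions satisfying (P1)--(P3), $\min_\psi P_\psi(\bs Y)\le k^{-c}$ with probability tending to one as $k\to\infty$.
\end{proposition}

\section{The one-layer procedure with finitely many samples}

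We return to general $\varphi$. In practice the $F_l$ and the law of $\uu(\bs G)$ are estimated from the same $B\ge2$ samples \cite{GDS,Yu,Zhou,Ding}. The analysis in \cite{Ding} lets $B\to\infty$, and we now keep $B$ finite.

\medskip
\noindent{\bf One-layer procedure.}\\
{\bf\textit{Step 1.}} Given the data, draw independent copies $\bs G^{(1)},\ldots,\bs G^{(B)}$ of $\bs G$.\\
{\bf\textit{Step 2.}} Compute $t_0=\min_{l\le k}B^{-1}\sum_{h=1}^B\mathds 1\{S_l(\bs G^{(h)})>S_l(\bs T)\}$.\\
{\bf\textit{Step 3.}} For $1\le r\le B$, compute $t_r=\min_{l\le k}(B-1)^{-1}\sum_{h\ne r}\mathds 1\{S_l(\bs G^{(h)})>S_l(\bs G^{(r)})\}$.\\
{\bf\textit{Step 4.}} Report $\widehat P=B^{-1}\sum_{r=1}^B\mathds 1\{t_r\le t_0\}$.
\medskip

Ties are counted against rejection here. The upper bound below therefore also holds for the version with $t_r<t_0$ in \cite{Ding}.

\begin{theorem}[Finite $B$]\label{thm:boot}
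Let $w=T_F+\ln(kB)/B$. Conditionally on any data set,
$$
\ee^{-1}\,\Pr\big(\uu(\bs G)\le1/B\big)\le\Ep\widehat P\lesssim w\ln(\ee+1/w)\ln(\ee k).
$$
\end{theorem}

Hence the consistency statement in Remark 1 holds for $\widehat P$ as soon as $B\gg\ln^2k\,\ln\ln k$. By the lower bound and Theorem \ref{thm:lower}(i), for the functions $\varphi$ covered there, $B\gg\ln k\,\ln\ln k$ is necessary for a guarantee over all covariance matrices.

\section{A Concluding Remark}

Under any Gaussian dependence, searching over all $k$ sums costs a factor of order $\ln(\ee/u)\ln(\ee k)$ in the p-value $u$. Restricting attention to sums of absolute values costs a factor of order $\sqrt{\ln(\ee k)}$ in the normal score. These are statements about the reference law and need no moment conditions. The level of the test for non-Gaussian data is a separate matter, which requires approximation results such as those in \cite{Ding}. We have not determined the best power of $\ln(\ee/u)$ when all variances are equal, nor closed the gap of $\ln k$ in the required $B$. One-sided sums also remain open, since \eqref{eq:gci} requires symmetry.

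\section{Technique details}

\subsection{Proofs of Lemma \ref{lem:quantile} and Lemma \ref{lem:cone}}

Write $\bs Y$ as a linear image of a standard normal vector, and condition on the direction of that vector. For almost every direction, $S_l$ is a continuous increasing bijection of the radius onto $[0,\infty)$. Hence $F_l$ is continuous and strictly increasing on $[0,\infty)$. Ehrhard's inequality, applied to the sublevel sets of $S_l(\cdot)$, shows that $\Phi^{-1}\circ F_l$ is concave, so its inverse $q_l$ is convex. Comparing $q_l$ with the line through its values at $0$ and $z$ gives \eqref{eq:chord}.

For Lemma \ref{lem:cone}, products correspond to intersections of sets and products of measures, and sums to disjoint unions of index spaces. Moreover,
$$
(b-S_l)_+=\int_0^b\mathds 1\{S_l\le s\}\,\df s,\qquad \ee^{-h(|Y_j|)}=\int_0^\infty\mathds 1\{\ee^{-h(|Y_j|)}\ge s\}\,\df s.
$$
This proves (i). For (ii), integrate \eqref{eq:gci} and its equivalent form $\Pr(\bs Y\in K_s\setminus K)\le\Pr(\bs Y\in K_s)\Pr(\bs Y\notin K)$, and use Markov's inequality. \rulex

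\subsection{Proof of Proposition \ref{prop:mono}}

Put $c=q_M(z)$, $\Delta=\Delta_M$, $\eta=\Delta/(4z^2)$, $\theta=160/\eta$ and $\mathcal K=\{S_M\le c\}$. Then $\Pr(\mathcal K)=\Phi(z)>3/4$. Since $S_M$ has the law of $q_M(-Z)$, \eqref{eq:chord} shows that $c-S_M$ is stochastically smaller than $\Delta+\Delta Z_+/z$. Therefore, for $\lambda>0$,
\begin{equation}\label{eq:lowerdev}
\Ep(c-S_M)_+\le2\Delta,\qquad \ln\Ep\ee^{\lambda(c-S_M)}\le\lambda\Delta+\frac{\lambda^2\Delta^2}{2z^2}+\ln2.
\end{equation}

\medskip\noindent{\bf Step 1.} We find a deterministic substitute for the minimizer in \eqref{eq:dual}. For $t\ge0$, define
$$
\mathcal E_t^-=\Big\{\max_{0\le l\le M}[S_l+(M-l)t]\le c\Big\},\qquad
\mathcal E_t^+=\Big\{\max_{M\le l\le p}[S_l+(M-l)t]\le c\Big\}.
$$
Both events correspond to closed symmetric convex sets. Their intersection is $\{Mt+L(t)\le c\}$ by \eqref{eq:dual}. The sequence $l\mapsto S_l+(M-l)t$ has increments $\xi_{(l)}-t$, so
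$$
\mathcal K\cap\{\xi_{(M)}\ge t\}\subset\mathcal E_t^-,\qquad \mathcal K\cap\{\xi_{(M)}\le t\}\subset\mathcal E_t^+.
$$
The events $\mathcal E_t^+$ increase with $t$, satisfy $\mathcal E_t^+=\bigcap_{s>t}\mathcal E_s^+$, and equal $\mathcal K$ for $t\ge c$. Let
$$\tau=\inf\{t\ge0:\Pr(\mathcal E_t^+)\ge1/4\},$$
so that $\Pr(\mathcal E_\tau^+)\ge1/4$.

The event $\mathcal N_0=\mathcal K\cap\{\xi_{(M)}<\tau\}$ lies in the increasing union of the $\mathcal E_t^+$ with $0\le t<\tau$. Each of these is $1/4$-negligible by Lemma \ref{lem:cone}, and hence so is $\mathcal N_0$. As $\mathcal K\setminus\mathcal N_0\subset\mathcal E_\tau^-$, we have $\Pr(\mathcal E_\tau^-)\ge1/2$. Now \eqref{eq:gci} gives
\begin{equation}\label{eq:E}
\Pr(\mathcal E)\ge1/8,\qquad\text{where }\mathcal E=\{M\tau+L(\tau)\le c\}.
\end{equation}

\medskip\noindent{\bf Step 2.} We construct the centering and a time scale. For $t\ge\tau$ and Borel sets $J\subset[\tau,\infty)$, let
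$$
\nu(t)=\Ep[L(t)\mid\mathcal E],\qquad V(J)=\int_J\big\{N(s)-\Ep[N(s)\mid\mathcal E]\big\}\,\df s,\qquad \Lambda_j(J)=\ln\Ep\ee^{-2^j\theta V(J)},
$$
for $j=0,1,\ldots$. We have $\int_JN(s)\,\df s=\sum_ih(|Y_i|)$, where $h(x)$ is the Lebesgue measure of $J\cap[0,\varphi(x))$. Thus $\ee^{-2^j\theta V(J)}$ is a bounded member of $\mathscr C$, and Lemma \ref{lem:cone} yields
\begin{equation}\label{eq:super}
\Lambda_j(J\cup J')\ge\Lambda_j(J)+\Lambda_j(J')\qquad\text{for disjoint }J,J'.
\end{equation}
Jensen's inequality conditionally on $\mathcal E$, together with \eqref{eq:E}, gives $\Lambda_j(J)\ge-\ln8$ for all $J$. Also, by \eqref{eq:dual} and the definition of $\mathcal E$,
$$V([\tau,\infty))=L(\tau)-\nu(\tau)\ge(S_M-M\tau)-(c-M\tau)=S_M-c.$$
Apply \eqref{eq:super} with $J'=[\tau,\infty)\setminus J$, and then \eqref{eq:lowerdev}. Since $\theta\Delta=640z^2$, we obtain
\begin{equation}\label{eq:total}
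\Lambda_j(J)\le\Lambda_j([\tau,\infty))+\ln8\lesssim4^jz^2\qquad\text{for all }J.
\end{equation}

Let $\omega_j(t)=\sup\{\Lambda_j(J):J\subset[\tau,t)\}$. This function is nonnegative and nondecreasing. It is continuous, because $|V(J)|$ is at most $p$ times the measure of $J$. By \eqref{eq:super}, $\Lambda_j([s,t))\le\omega_j(t)-\omega_j(s)$. Define
$$
v(t)=1-\ee^{\tau-t}+\sum_{j\ge0}8^{-j}\omega_j(t),\qquad t\ge\tau.
$$
By \eqref{eq:total}, the series converges uniformly. Hence $v$ is nonnegative, continuous and strictly increasing, with $\bar v:=\sup v\lesssim z^2$, and
\begin{equation}\label{eq:clock}
\Lambda_j([s,t))\le8^j\{v(t)-v(s)\},\qquad\tau\le s\le t.
\end{equation}
By Fatou's lemma, this also holds for $t=\infty$ with $v(\infty)=\bar v$.

For $1\le l\le M$, let $\tau_l$ attain the minimum in
$$
g_l=\min_{t\ge\tau}\{lt+\nu(t)+\eta v(t)\},\qquad\text{and put}\qquad f_l=g_l+\eta v(\tau_l).
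$$
The minimum exists by continuity and coercivity. Adding the inequalities that express the optimality of $\tau_l$ and $\tau_m$ shows that $\tau_m\le\tau_l$ for $l\le m$.

\medskip\noindent{\bf Step 3.} Fix $m\le M$. We show by chaining that, outside a $1/4$-negligible event,
\begin{equation}\label{eq:chain}
V([s,t))\ge-\eta\big\{1+|v(s)-v(\tau_m)|\vee|v(t)-v(\tau_m)|\big\}\qquad\text{for all }\tau\le s\le t<\infty.
\end{equation}
For an interval $I=[x,x')\subset\RR$, put
$$W(I)=\theta V\big(\{t\ge\tau:v(t)-v(\tau_m)\in I\}\big).$$
By \eqref{eq:clock}, $\Ep\ee^{-2^jW(I)}\le\exp\{8^j(x'-x)\}$. Let $\mathscr D_j$ consist of the intervals $[i8^{-j},(i+1)8^{-j})$ with $i\in\mathbb Z$. For $I\in\mathscr D_j$, let $b(I)$ be the integer with $I\subset[b(I),b(I)+1)$. Define
$$
\Psi=\sum_{\substack{b,b'\in\mathbb Z\\b<b'}}\ee^{-W([b,b'))-2|b|-2|b'|}+\sum_{j\ge1}\sum_{I\in\mathscr D_j}\ee^{-2^jW(I)-3j-|b(I)|}.
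$$
Then $\Psi\in\mathscr C$ and
$$
\Ep\Psi\le\Big(\sum_{b\in\mathbb Z}\ee^{-|b|}\Big)^2+\ee\sum_{j\ge1}(8\ee^{-3})^j\sum_{b\in\mathbb Z}\ee^{-|b|}<9.
$$
So $\{\Psi\ge36\}$ is $1/4$-negligible. Outside this event every term of $\Psi$ is less than $\ee^4$, that is,
$$
W([b,b'))\ge-4-2|b|-2|b'|,\qquad W(I)\ge-2^{-j}\{4+3j+|b(I)|\}\quad(I\in\mathscr D_j,\ j\ge1).
$$

Apart from possibly its left endpoint, $[x,x')$ is the disjoint union of the maximal members of $\bigcup_{j\ge0}\mathscr D_j$ that it contains. Those in $\mathscr D_0$, if any, form one interval with integer endpoints. For each $j\ge1$ there are at most $14$, since the parent of each must contain $x$ or $x'$. With $R=|x|\vee|x'|$, countable additivity gives
$$
W([x,x'))\ge-4-4R-14\sum_{j\ge1}2^{-j}(5+3j+R)\ge-160(1+R).
$$
This proves \eqref{eq:chain}. Set $\mathcal N_m=\mathcal N_0\cup\{\Psi\ge36\}$, which is $1/2$-negligible.

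\medskip\noindent{\bf Step 4.} We prove \eqref{eq:mono}. Work on $\mathcal K\setminus\mathcal N_m$, let $l\le m$, and put $s=\xi_{(m)}$. Then $s\ge\xi_{(M)}\ge\tau$. If $s>\tau_l$, we have
$$
S_m-S_l\ge(m-l)\tau_l\ge g_m-g_l\ge f_m-f_l.
$$
If $s\le\tau_l$, apply \eqref{eq:chain} with $t=\tau_l$. The maximum appearing there is at most $\{v(\tau_l)-v(s)\}+\{v(\tau_l)-v(\tau_m)\}$. By \eqref{eq:dual},
\begin{align*}
S_m-S_l&\ge ms+L(s)-l\tau_l-L(\tau_l)\\
&=ms+\nu(s)-l\tau_l-\nu(\tau_l)+V([s,\tau_l))\\
&\ge\{ms+\nu(s)+\eta v(s)\}-g_l-\eta v(\tau_l)+\eta v(\tau_m)-\eta\\
&\ge f_m-f_l-\eta.
\end{align*}

It remains to verify \eqref{eq:fbounds}. Letting $t\to\infty$ in \eqref{eq:chain} gives, on $\mathcal K\setminus\mathcal N_m$,
$$
S_m=ms+L(s)\ge ms+\nu(s)-\eta(1+\bar v)\ge f_m-\eta(1+3\bar v).
$$
This event has probability greater than $1/4>\bar\Phi(z)$, so it meets $\{S_m\le q_m(z)\}$. Hence $f_m-q_m(z)\le\eta(1+3\bar v)\lesssim\Delta$. Finally, by \eqref{eq:dual}, \eqref{eq:E} and \eqref{eq:lowerdev},
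$$
f_M\ge\Ep[M\tau_M+L(\tau_M)\mid\mathcal E]\ge\Ep[S_M\mid\mathcal E]\ge c-8\Ep(c-S_M)_+\ge c-16\Delta.
$$
\rulex

\subsection{Proof of Proposition \ref{prop:spread}}

Let $c=q_l(z)$ and $a=q_m(0)/m$. Since $S_m/m\le S_l/l$, we have $a\le q_m(z)/m\le c/l$. Put $t=(a+c/l)/2$. Then $t\ge a$, $t\ge c/(2l)$, and
\begin{equation}\label{eq:spread}
\Delta_m\le\frac ml(c-la)\le2m(c-lt).
\end{equation}

The event $\mathcal H=\{S_m\le ma\}$ has probability $1/2$, and $N(t)<m$ on it. So the weights $w_j=\Pr(\xi_j>t\mid\mathcal H)$ sum to at most $m$. Let each index with $w_j>1/4$ form a group by itself. Collect the other indices successively into groups, closing a group when its total weight first exceeds $1/4$. There are at most $4m+1\le5m$ groups in all.

A group of the second kind has weight at most $1/2$. Hence all its members satisfy $\xi_j\le t$ with probability at least $\Pr(\mathcal H)/2=1/4$. For a group $\{j\}$ of the first kind, put $x_0=\varphi^{-1}(c)$. Then $\Pr(|Y_j|\le x_0)\ge\Pr(S_l\le c)\ge1/2$, and $\varphi(x_0/(2l))\le c/(2l)\le t$ by convexity. The distribution function of $|Y_j|$ is concave on $[0,\infty)$, so $\Pr(\xi_j\le t)\ge1/(4l)$.

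Applying \eqref{eq:gci} across the groups, we get
$$
\Pr(S_l\le lt)\ge\Pr\big(\max_j\xi_j\le t\big)\ge(4m)^{-5m}\ge\ee^{-8m^2}\ge\Phi(-4m).
$$
By \eqref{eq:chord}, $lt\ge q_l(-4m)\ge c-5m\Delta_l$. Substituting this into \eqref{eq:spread} completes the proof. \rulex

\subsection{Proof of Proposition \ref{prop:weighted}}

Take spreads at level $z=4y\ge2$. Split $\{1,\ldots,k\}$ into intervals from left to right, starting a new interval whenever the spread exceeds twice that of the first element of the current interval. By Proposition \ref{prop:spread}, there are at most $1+\log_2(10k^2)$ intervals.

Fix an interval $I$ on which the $b_m$ are not all zero, and let $l$ be its first element. For $m\in I$, apply Proposition \ref{prop:mono} with $M=m$. On $\{S_m\le q_m(z)\}$, outside a $1/2$-negligible event,
$$
S_l\le f_l+S_m-f_m+\Delta_m\le q_l(z)+(2C_0+1)\Delta_m\le q_l(z)+C_1\Delta_l,
$$
where $C_1=4C_0+2$. The exterior event $\mathcal A=\{S_l>q_l(z)+C_1\Delta_l\}$ therefore satisfies
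$$\Pr(S_m>q_m(z)\mid\mathcal A)\ge1/2\qquad\text{for every }m\in I.$$
Also $\Pr(\mathcal A)\ge\bar\Phi((1+C_1)z)$ by \eqref{eq:chord}. By Lemma \ref{lem:cone} and \eqref{eq:chord},
$$
\Ep[(q_m(0)-S_m)_+\mid\mathcal A]\le\Ep(q_m(0)-S_m)_+\le\frac{\Delta_m}{z\sqrt{2\pi}}\le\frac{\Delta_m}5.
$$
Put $R=\sum_{m\in I}b_m[\{S_m-q_m(0)\}\wedge\Delta_m]$ and $\bar\Delta=\sum_{m\in I}b_m\Delta_m$. Then $R\le\bar\Delta$ and $\Ep[R\mid\mathcal A]\ge3\bar\Delta/10$, whence $\Pr(R>\bar\Delta/4\mid\mathcal A)\ge1/20$. Since $q_m(y)\le q_m(0)+\Delta_m/4$ by \eqref{eq:chord},
$$
\Pr\Big(\sum_{m\in I}b_mS_m>\sum_{m\in I}b_mq_m(y)\Big)\ge\frac1{20}\bar\Phi((1+C_1)z)\ge\ee^{-C_2y^2}
$$
for a universal $C_2$.

If $H$ and $H'$ are even convex functions of $\bs Y$, then passing to complements in \eqref{eq:gci} gives $\Pr(H+H'>a+a')\ge\Pr(H>a)\Pr(H'>a')$. Adding the intervals one at a time proves the proposition. \rulex

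\subsection{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:cost}}

We may assume that $u=\bar\Phi(z)$ with $z\ge1$. Since $z^2\le2\ln(1/u)$ and the $F_l$ are continuous, it suffices to prove
\begin{equation}\label{eq:goal}
\Pr\big(S_l>q_l(z)\text{ for some }l\le k\big)\lesssim z^2\bar\Phi(z)\ln(\ee k).
\end{equation}

Split $\{1,\ldots,k\}$ into intervals from right to left, starting a new interval whenever the spread falls below half that of the largest element of the current interval. By Proposition \ref{prop:spread}, there are at most $1+\log_2(10k^2)$ intervals. Fix one, with largest element $M$. On it, $\Delta_l\ge\Delta_M/2$.

Apply Proposition \ref{prop:mono}, and put $\eta=\Delta_M/(4z^2)$ and $D_l=q_l(z)-f_l$. Split the interval again from right to left, starting a new piece whenever $D_l<D_m-\eta$, where $m$ is the largest element of the current piece. By \eqref{eq:fbounds}, $D_M\le C_0\Delta_M$ and $D_l\ge-C_0\Delta_M$. So there are at most $1+8C_0z^2$ pieces.

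Let $I$ be a piece with largest element $m$. The event $\mathcal A=\bigcup_{l\in I}\{S_l>q_l(z)\}$ is exterior. On $\mathcal A\cap\{S_M\le q_M(z)\}\setminus\mathcal N_m$, inequalities \eqref{eq:mono} and \eqref{eq:chord} give, for some $l\in I$,
$$
S_m>f_m+D_l-\eta\ge q_m(z)-2\eta\ge q_m(z)-\frac{\Delta_m}{z^2}\ge q_m(z-1/z).
$$
As $\mathcal N_m$ is $1/2$-negligible,
$$
\Pr(\mathcal A)\le\tfrac12\Pr(\mathcal A)+\bar\Phi(z)+\bar\Phi(z-1/z).
$$
The normal hazard rate is at most $2z$ on $[0,z]$, so $\bar\Phi(z-1/z)\le\ee^2\bar\Phi(z)$. Thus $\Pr(\mathcal A)\lesssim\bar\Phi(z)$, and summing over all pieces proves \eqref{eq:goal}.

Part (i) of the corollary is the theorem applied conditionally on the data, together with the uniformity of $F_1(S_1)$. For (ii), put $a=\alpha/\ln(\ee k)$. The theorem gives $a\lesssim u_\alpha\ln(\ee/u_\alpha)\lesssim\sqrt{u_\alpha}$. Hence $\ln(\ee/u_\alpha)\lesssim\ln(\ee/a)$, and so $u_\alpha\gtrsim a/\ln(\ee/a)$. Part (iii) follows from \eqref{eq:goal} and $\bar\Phi(z)\le z^{-1}\ee^{-z^2/2}$. \rulex

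\subsection{Proof of Theorem \ref{thm:lower}}

Write $Q_l=\sum_{i\le l}Y_{[i]}^2$. Jensen's inequality gives $S_l\le l\varphi(\sqrt{Q_l/l})$, while $S_l\ge l\varphi(Y_{[l]})$. Hence, for $l\le k$ and $a>0$,
\begin{equation}\label{eq:jensen}
\Pr(Q_l>la)\le u\quad\text{implies}\quad\{Y_{[l]}^2>a\}\subset\{\uu(\bs Y)\le u\}.
\end{equation}

\noindent{\bf Proof of (i).} Since $\Pr(\uu(\bs Y)\le u)\ge u$ always, we may assume that $k$ exceeds a large universal constant. For $y\ge1$, to be chosen, let $l_1=\lceil y^2\rceil$ and $l_{r+1}=\lceil\ee^{1/y^2}l_r\rceil$. Then
$$\ee^{1/y^2}\le l_{r+1}/l_r\le\ee^{2/y^2}.$$
Let $d$ be the number of $r$ with $l_r\le k$, and put $\beta=1/30$. Let $\bs Y$ consist of $l_r$ copies of $l_r^{-\beta/2}Z_r$ for $r=1,\ldots,d$, padded with zeros if necessary. We claim that, for a universal $C_3\ge2$,
\begin{equation}\label{eq:claim}
\Pr\big(Q_{l_i}>l_i^{1-\beta}y^2\big)\le C_3y^{-1}\ee^{-y^2/2},\qquad i=1,\ldots,d.
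\end{equation}

Granting this, choose $y\ge1$ so that the right-hand side equals $u$. Then $y^2\asymp\ln(\ee/u)$ and $\Pr(|Z|>y)\gtrsim u$. Moreover $l_1\lesssim\sqrt k$, so $d\ge\frac12y^2\ln(k/l_1)\gtrsim\ln(\ee/u)\ln(\ee k)$. By \eqref{eq:jensen}, each of the $d$ independent events $\{|Z_i|>y\}$ implies $\uu(\bs Y)\le u$. This gives (i).

To prove \eqref{eq:claim}, fix $i$ and put $w_r=l_r/l_i$, so that $y^2|\ln w_r|\ge|r-i|$. Block $r$ contributes at most $l_r\wedge l_i$ terms to $Q_{l_i}$. Therefore
$$
l_i^{\beta-1}Q_{l_i}\le\tfrac34y^2+\sum_r\zeta_r,\qquad \zeta_r=(w_r\wedge1)\big(w_r^{-\beta}Z_r^2-\tfrac34y^2\big)_+,
$$
and we must bound $\Pr(\sum_r\zeta_r>y^2/4)$. For $x\ge0$,
$$
\zeta_r>x\quad\Longleftrightarrow\quad Z_r^2>h_r(x):=w_r^\beta\Big(\tfrac34y^2+\frac x{w_r\wedge1}\Big).
$$
We use $\Pr(Z^2>h)\le(1\wedge h^{-1/2})\ee^{-h/2}$ repeatedly.

Call $r$ small if $w_r<1/25$ and large otherwise. Let $\Xi$ be the sum of $\zeta_r$ over small $r$. For small $r$ we have $w_r^{\beta-1}\ge10$, and integrating the tail gives
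$$
\Ep\ee^{5\zeta_r/2}-1\le\frac{5\exp(-3y^2w_r^\beta/8)}{w_r^{\beta-1}-5}\le27y^{-2}w_r^{1-2\beta}\le27y^{-2}w_r^{1/2}.
$$
Since $\sum_{r<i}w_r^{1/2}\le2y^2$, we get $\Ep\ee^{5\Xi/2}\lesssim1$. In particular, $\Pr(\Xi>y^2/4)\lesssim\ee^{-5y^2/8}$.

Let $r_0$ be the first large index. As $25^{-\beta}>8/9$, every large $r$ satisfies
$$h_r(0)\ge\tfrac23\{y^2+\beta(r-r_0)\}.$$
Thus $\sum_{r\ge r_0}\Pr(\zeta_r>0)\lesssim\ee^{-y^2/3}$. By independence, the probability that $\zeta_r>0$ for two large indices is $\lesssim\ee^{-2y^2/3}$.

In the remaining case, $\Xi\le y^2/4$ and $\zeta_r>y^2/4-\Xi$ for one large $r$. If $w_r\ge1$, then
$$h_r(y^2/4-\Xi)=w_r^\beta(y^2-\Xi)\ge y^2-\Xi+\tfrac34\beta y^2\ln w_r.$$
If $1/25\le w_r<1$, then
$$
h_r(y^2/4-\Xi)\ge\tfrac34y^2w_r^\beta+w_r^{-1/2}(y^2/4-\Xi)\ge y^2-5\Xi+\big(\tfrac18-\tfrac34\beta\big)y^2|\ln w_r|.
$$
In both cases this threshold is at least $y^2-5\Xi+|r-i|/40$, and it is also at least $2y^2/3$. Conditioning on $\Xi$, which is independent of the large blocks, bounds the probability of the remaining case by a constant times
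$$
y^{-1}\ee^{-y^2/2}\,\Ep\ee^{5\Xi/2}\sum_r\ee^{-|r-i|/80}\lesssim y^{-1}\ee^{-y^2/2}.
$$
The three bounds together prove \eqref{eq:claim}.

\medskip\noindent{\bf Proof of (ii).} Let $d=\lfloor\log_4k\rfloor+1$. For $r=0,\ldots,d-1$, generation $r$ consists of $n_r=2^{d+1-r}$ standard normal variables, each repeated $4^r$ times in $\bs Y$. All the underlying variables are independent, and $p\ge4^d>k$. The function $\pi(t)=\Pr(Z^2>t)$ is log-convex, so $\pi(t+s)/\pi(t)$ increases in $t$ from $\pi(s)$ to $\ee^{-s/2}$. In particular, $\Ep(Z^2-t)_+\le2\pi(t)$ and $\pi(t+2)\ge\pi(2)\pi(t)$.

Fix $r$, and choose $t$ with $3n_r\pi(t)=u$. If $Q_{4^r}>4^r(t+2)$, then either a variable of generation at least $r$ has square exceeding $t$, or the sum of $(Y_j^2-t)_+$ over the earlier generations exceeds $2\cdot4^r$. The union bound and Markov's inequality give
$$
\Pr\big(Q_{4^r}>4^r(t+2)\big)\le\pi(t)\sum_{r'\ge r}n_{r'}+\pi(t)\sum_{r'<r}4^{r'-r}n_{r'}\le u.
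$$
By \eqref{eq:jensen}, $\uu(\bs Y)\le u$ whenever a variable of generation $r$ has square exceeding $t+2$. This has probability at least $1-\ee^{-\pi(2)u/3}\gtrsim u$, independently over the $d$ generations. \rulex

\subsection{Proofs of Theorem \ref{thm:psi} and Proposition \ref{prop:example}}

\noindent{\bf Proof of Theorem \ref{thm:psi}.} For $\bs w\in\RR^k$, put $\tilde\psi(\bs w)=\psi(w_{[1]},\ldots,w_{[k]})$. By (P2), this is the maximum of $\psi(|w_{\sigma(1)}|,\ldots,|w_{\sigma(k)}|)$ over permutations $\sigma$. By (P1) and (P3), it has convex sublevel sets. Let $\bs w^0=(x_{[1]},\ldots,x_{[k]})^{\rm T}$ and $K=\{\bs w:\tilde\psi(\bs w)<\tilde\psi(\bs w^0)\}$. If $K$ is empty, then $P_\psi(\bs x)=1$.

Otherwise $K$ is a nonempty convex set not containing $\bs w^0$. So there is $\bs a\ne\bs0$ with $\bs a^{\rm T}\bs w\le\bs a^{\rm T}\bs w^0$ on $K$. Since $K$ is invariant under permutations and sign changes, the rearrangement inequality gives
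$$
\sum_{i=1}^ka_{[i]}w_{[i]}\le\bs a^{\rm T}\bs w^0\le\sum_{i=1}^ka_{[i]}x_{[i]}\qquad\text{for }\bs w\in K.
$$
Put $b_l=a_{[l]}-a_{[l+1]}$, with $a_{[k+1]}=0$. Summation by parts yields
$$
P_\psi(\bs x)\ge\Pr\Big(\sum_lb_lS_l>\sum_lb_lS_l(\bs x)\Big).
$$
Define $y\ge1/2$ by $\bar\Phi(y)=\uu(\bs x)\wedge\bar\Phi(1/2)$. Then $S_l(\bs x)\le q_l(y)$ for all $l\le k$, and $y^2\lesssim\ln\{2/\uu(\bs x)\}$. Proposition \ref{prop:weighted} completes the proof. \rulex

\medskip\noindent{\bf Proof of Proposition \ref{prop:example}.} Let $d=\lfloor\log_4k\rfloor$. Let $\bs Y\in\RR^k$ consist of $4^r$ copies of $2^{-r}Z_r$ for $r=0,\ldots,d-1$, padded with zeros. Block $r'$ contributes at most $4^r\wedge4^{r'}$ terms to $S_{4^r}$, so
\begin{equation}\label{eq:blocks}
|Z_r|\le2^{-r}S_{4^r}\le\sum_{r'}2^{-|r-r'|}|Z_{r'}|.
\end{equation}
For nonempty $J\subset\{0,\ldots,d-1\}$, let $H_J=\sum_{r\in J}2^{-r}S_{4^r}$. This is a linear function of the top $k$ order statistics with nonincreasing nonnegative weights, so it satisfies (P1)--(P3).

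For (i), let $\psi$ correspond to the full set $J$, and let $\bs x$ be the value of $\bs Y$ when all $Z_r$ equal $y\ge6$. By \eqref{eq:blocks} and a union bound over signs,
$$
P_\psi(\bs x)\le\Pr\Big(3\sum_r|Z_r|\ge dy\Big)\le2^d\ee^{-dy^2/18}\le\ee^{-dy^2/36}.
$$
Given $l\le k$, let $r\le d-1$ be the largest index with $4^r\le l$. As $\bs x$ has fewer than $4^d$ nonzero coordinates, $S_l(\bs x)\le4S_{4^r}(\bs x)\le12\cdot2^ry$. On the other hand, $S_l\ge2^r|Z_r|$. Hence $\uu(\bs x)\ge2\bar\Phi(12y)$, so $\ln\{2/\uu(\bs x)\}\lesssim y^2$. Since $d\gtrsim\ln(\ee k)$ and $\uu(\bs x)\to0$ as $y\to\infty$, (i) follows.

For (ii), use all $2^d-1\le k$ statistics $H_J$. By \eqref{eq:blocks}, $H_J\le\sum_rc_r|Z_r|$ with $0\le c_r\le3$ and $\sum_rc_r\le3|J|$. This upper bound has mean at most $3|J|$ and Lipschitz constant at most $3\sqrt{|J|}$. Gaussian concentration gives $\Pr(H_J\ge6|J|)\le\ee^{-|J|/2}$ for each fixed $J$. For the random set $J^*=\{r:|Z_r|>6\}$, if it is nonempty, the observed $H_{J^*}$ is at least $6|J^*|$. The smallest p-value is therefore at most $\ee^{-|J^*|/2}$. By the law of large numbers, $|J^*|\ge\bar\Phi(6)d$ with probability tending to one. \rulex

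\subsection{Proof of Theorem \ref{thm:boot}}

All probabilities are conditional on the data. By symmetry, $\Ep\widehat P=\Pr(t_1\le t_0)$. Given $\bs G^{(1)}$, choose $l$ attaining $\uu(\bs G^{(1)})$. No other sample has a larger value of $S_l$ with probability $\{1-\uu(\bs G^{(1)})\}^{B-1}$, and in that case $t_1=0$. The lower bound follows from $(1-1/B)^{B-1}\ge\ee^{-1}$.

For the upper bound, put $u=16w$. We may assume that $u<1$. Using an index that attains $T_F$, we see that $Bt_0$ is at most a binomial variable with parameters $B$ and $T_F$. Hence
$$\Pr(t_0>u/2)\le\exp\{(\ee-1)BT_F-Bu/2\}\le1/B.$$
For each $l\le k$, the number of $h\in\{2,\ldots,B\}$ with $1-F_l(S_l(\bs G^{(h)}))\le u$ is binomial with parameters $B-1$ and $u$. By Chernoff's inequality, it is at most $(B-1)u/2$ with probability at most $\ee^{-(B-1)u/8}\le1/(kB)$.

Outside these $k+1$ events, $\uu(\bs G^{(1)})>u$ implies $t_1>u/2\ge t_0$. Therefore
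$$\Ep\widehat P\le2/B+\Pr(\uu(\bs G)\le u),$$
and Theorem \ref{thm:upper} gives the result. \rulex

\end{document}
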